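\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{A Continuum of Equilibria for Monotone Mean Field Game Systems with Bounded Controls and Unbounded Initial Density: High Power and Exponential Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the second order Mean Field Game (MFG) system on $\R^d$ with constant diffusion, a convex, Lipschitz, non-affine Hamiltonian $H(p)$ and a strictly increasing local coupling $F(\rho)$. Its solution is unique when the initial density is bounded. We construct unbounded initial densities with a continuum of solutions in two cases. In the first, $d\ge2$, $H$ is a sum of functions of one variable and $F(\rho)=\rho^q$. The density lies in any prescribed $L^m$, $m<\infty$, provided that $q$ is large enough. In the second, $H$ is arbitrary in the above class, $F(\rho)=\exp(\rho^\alpha)$ with $\alpha d>2$, and the density is smooth and positive. The solutions are Nash equilibria in which almost every player has a finite cost, while the average cost is infinite.
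\end{abstract}

\section{Introduction}

Mean Field Game theory, due to J.M. Lasry and P.L. Lions \cite{LL} and to M. Huang, R.P. Malham\'e and P.E. Caines \cite{HMC}, describes the Nash equilibria of a large population of small players. One of its basic principles is that aversion to crowding makes the equilibrium unique. We show that this principle can fail for systems with constant coefficients and standard couplings.

Given a flow of densities $\rho$, each player solves
$$\underset{u}{\text{Minimize}}\ \ \mathbb{E}\int_0^T\big[L(u(t))+F(\rho(t,X(t)))\big]dt,\qquad dX=u\,dt+\sqrt2\,dW. \leqno({\bf P_S})$$
Here $L$ is convex, lower semicontinuous and finite only on a bounded set, so the controls are bounded. The Hamiltonian $H(p)=\sup_u\{-u\cdot p-L(u)\}$ is convex and Lipschitz. In equilibrium the value function $\psi$, the optimal feedback $b$ and the density $\rho$ satisfy, in $Q_T=(0,T)\times\R^d$,
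\begin{equation}\label{MFG}
\left\{\begin{array}{l}
\partial_t\rho-\Delta\rho+\nabla\cdot(b\rho)=0,\qquad b\in-\partial H(\nabla\psi),\\[1mm]
-\partial_t\psi-\Delta\psi+H(\nabla\psi)=F(\rho),\\[1mm]
\rho(0)=\rho_0,\qquad \psi(T)=0 .
\end{array}\right.
\end{equation}
Since $b$ is bounded, $\rho$ is bounded for $t\ge\tau>0$. Hence (\ref{MFG}) makes sense for every probability density $\rho_0$, whatever the growth of $F$.

For increasing $F$, uniqueness goes back to \cite{LL}, and it was extended to weak solutions of finite energy in \cite{P}, \cite{CGPT}. For bounded controls, \c{S}.-L. Ani\c{t}a \cite{A} treats a more general system as the optimality system of a control problem for the Fokker-Planck equation. She obtains existence and uniqueness results for $\rho_0\in L^1\cap L^2$ and couplings of linear growth. Y.A.P. Osborne and I. Smears \cite{OS} work with $L^2$ data and linear growth on bounded domains. V. Barbu \cite{B} proves existence for $\rho_0\in L^1$ when the primitive of $F$, evaluated at $\rho_0$, is integrable, and uniqueness under further integrability and growth conditions. Non-uniqueness is known for couplings which are not monotone \cite{BF} or which vanish \cite{OS2}.

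The closing remark of \cite{A} points to rougher initial densities. We ask whether the conditions that tie $\rho_0$ to the growth of $F$ can be dropped, at least for the model system (\ref{MFG}). They cannot. For non-affine $H$ we find an unbounded $\rho_0$ with a continuum of equilibria in the following cases.
\begin{itemize}
\item $F(\rho)=\rho^q$, $d\ge2$ and $H(p)=\sum_iH_i(p_i)$, for instance $H(p)=\sum_i\sqrt{1+p_i^2}$. Given $m<\infty$, we can take $\rho_0\in L^1\cap L^m$ for all large $q$ (Theorem 4.1).
\item $F(\rho)=\exp(\rho^\alpha)$, $\alpha d>2$, with no further condition on $H$. This includes $F(\rho)=e^\rho$ for $d\ge3$, with $H(p)=|p|$ or $\sqrt{1+|p|^2}$. The density $\rho_0$ is smooth and positive. If $H$ is smooth, all the solutions are smooth on $[0,T]\times\R^d$ (Theorem 5.1).
\end{itemize}
No coefficient depends on $(t,x)$; only $\rho_0$ is constructed. We know of no published example of this kind.

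The initial density is a sequence of ever narrower and taller bumps. For a short time, the players in bump $k$ care more about the small risk of diffusing into bump $k+1$ than about their own crowding. A slight deformation of bump $k+1$ decides which way they flee, and their flight deforms bump $k$. One bit of information is thus handed from each scale to the next. There is no smallest scale, so $\rho_0$ does not determine this bit. The difficulty is that a bounded drift changes $\rho(t)$ only by a relative amount of order $\sqrt t$. The deformation must therefore be amplified by a factor which tends to infinity with $k$.

Non-uniqueness through a cascade from arbitrarily small scales, with two solutions distinguished by the parity of the scales, appears for the Navier-Stokes equations in \cite{CP}. In Section 4 we neutralize a feedback loop by a fast oscillation. This is the ``dither'' of control engineering \cite{ZS}.

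Sections 2 and 3 collect tools, most of them standard. Section 4 treats power couplings and Section 5 exponential couplings. Section 6 contains consequences and open questions.

\vspace{3mm}
\noindent{\bf Conventions and notations.}
\begin{itemize}
\item $\Gamma_t$, $\Gamma^n_t$, $\gamma_t$ are the kernels of $e^{t\Delta}$ on $\R^d$, $\R^n$, $\R$.
\item $\N[j](t)=-\int_0^t\nabla\cdot(\Gamma_{t-s}*j(s))\,ds$ and $\I[f](t)=\int_t^T\Gamma_{s-t}*f(s)\,ds$.
\item $(\mathsf k\star f)(t,x)=\int_t^T\!\int\mathsf k(s-t,x-x')f(s,x')\,dx'ds$.
\item Drifts are extended by $0$ for $t>T$. The symbol $\rightharpoonup$ denotes weak* convergence in $L^\infty$.
\item $c,C$ are positive constants which may change from line to line.
\end{itemize}

\section{Analysis of the Fokker-Planck and Hamilton-Jacobi equations}

Throughout the paper $T>0$ is arbitrary and we assume:
\begin{itemize}
\item[\bf(H1)] $H:\R^d\to\R$ is convex, Lipschitz with constant $B$, and not affine;
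\item[\bf(H2)] $F:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, and $\rho_0$ is a probability density.
\end{itemize}
Adding a function of $t$ to $\psi$, we arrange that $H(0)=0$. Let $\B=\{b\in L^\infty(Q_T)^d;\ |b|\le B\}$. With the weak* topology this is a compact metrizable convex set. For $b\in\B$, let $\rho^b(t)$ be the density of the diffusion $dX=b\,dt+\sqrt2\,dW$ started from $\rho_0$. Thus $\rho^0(t)=\Gamma_t*\rho_0$. Put $\hat\rho(t)=\Gamma_{2t}*\rho_0$.

Since $\Gamma_t\le C\Gamma_{2t}$ and $|\nabla\Gamma_t|\le Ct^{-1/2}\Gamma_{2t}$, we have for $\nu\ge0$
\begin{equation}\label{Nb}
|j(s)|\le\Gamma_{2s}*\nu\ \text{ for all }s\quad\Longrightarrow\quad|\N[j](t)|\le C\sqrt t\ \Gamma_{2t}*\nu .
\end{equation}
The kernel of $\N$ is integrable on bounded time intervals. So, for uniformly bounded $j$, the functions $\N[j]$ are equicontinuous, and $j_i\rightharpoonup j$ implies $\N[j_i]\to\N[j]$ locally uniformly.

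\vspace{2mm}
\noindent{\bf Lemma 2.1.} {\it With $C=C(d,B,T)$,
\begin{equation}\label{FP}
\rho^b\le C\hat\rho,\qquad|\rho^b-\rho^0|\le C\sqrt t\,\hat\rho,\qquad|\rho^b-\rho^0-\N[\rho^0b]|\le Ct\,\hat\rho .
\end{equation}
If $b_i\rightharpoonup b$ in $\B$, then $\rho^{b_i}\to\rho^b$ pointwise and in $L^1(Q_T)$.}

\vspace{1mm}
\noindent{\it Proof.} The density solves $\rho=\rho^0+\N[\rho b]$. By Gronwall's inequality this equation has only one solution in $L^\infty(0,T;L^1)$. Hence $\rho^b=\sum_{l\ge0}\rho_{(l)}$, where $\rho_{(0)}=\rho^0$ and $\rho_{(l+1)}=\N[\rho_{(l)}b]$. By induction, $|\rho_{(l)}|\le C^{l+1}t^{l/2}\hat\rho/(l/2)!$, which gives (\ref{FP}). By induction and dominated convergence, each $\rho_{(l)}$ converges pointwise when $b_i\rightharpoonup b$. $\Box$

\vspace{2mm}
Let $\mathsf k(t,x)=|\nabla\Gamma_t(x)|$ and $\mathsf r=\sum_{l\ge2}B^{l-1}\mathsf k^{*l}$, with convolution in space and time.

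\vspace{2mm}
\noindent{\bf Lemma 2.2.} {\it Let $f$ be bounded on each strip $[\tau,T]\times\R^d$, $\tau>0$. The equation $\psi=\I[f-H(\nabla\psi)]$ has a unique solution whose gradient is bounded on these strips. If $\tilde\psi$ corresponds to $\tilde f$, then
\begin{equation}\label{HJ}
|\nabla\psi-\nabla\I[f]|\le\mathsf r\star|f|,\qquad|\nabla\psi-\nabla\tilde\psi|\le(\mathsf k+\mathsf r)\star|f-\tilde f| .
\end{equation}
Moreover $\|\mathsf k(t)+\mathsf r(t)\|_{L^1}\le Ct^{-1/2}$ for $t\le T$, and
\begin{equation}\label{rem}
\mathsf r(t,x)\le C|x|\,\mathsf k(t,x)\qquad\text{if }\sqrt t\le|x|\le1 .
\end{equation}}

\noindent{\it Proof.} We have $\|\mathsf k^{*l}(t)\|_{L^1}\le C^lt^{l/2-1}/(l/2-1)!$. Everything except (\ref{rem}) follows by Picard iteration for $\nabla\psi$. For (\ref{rem}) put $\xi=x/2t$. For $s\le t$,
$$\mathsf k(s,x')\,e^{\xi\cdot x'-s|\xi|^2}=\frac{|x'|}{2s}\,\Gamma_s(x'-2s\xi)\le C\,\frac{|x|}{\sqrt t}\,s^{-1/2}\,\Gamma_{2s}(x'-2s\xi).$$
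Convolving $l$ copies of this inequality and evaluating at $(t,x)$ gives
$$\mathsf k^{*l}(t,x)\le\frac{(C|x|)^l}{t\,(l/2-1)!}\,\Gamma_t(x).$$
It remains to sum over $l\ge2$. $\Box$

\section{The set of solutions to the MFG system}

For $b\in\B$ let $\psi^b$ be given by Lemma 2.2 with $f=F(\rho^b)$. The set of best responses to $b$ is
$$\Phi(b)=\{\hat b\in\B;\ \hat b\in-\partial H(\nabla\psi^b)\text{ a.e.}\}.$$

\noindent{\bf Definition 3.1.} A {\it solution} to (\ref{MFG}) is a triple $(\rho^b,\psi^b,b)$ with $b\in\Phi(b)$.

\vspace{2mm}
\noindent{\bf Proposition 3.2.} {\it Let $\K_0,\K_1\subset\B$ be disjoint, nonempty, closed and convex. Assume that $\Phi(b)\subset\K_i$ whenever $b\in\K_i$. Then (\ref{MFG}) has a continuum of solutions with distinct densities.}

\vspace{1mm}
\noindent{\it Proof.} The values of $\Phi$ are nonempty and convex. If $b_i\rightharpoonup b$, then $\nabla\psi^{b_i}\to\nabla\psi^b$ pointwise, and boundedly on strips, by Lemmas 2.1 and 2.2. We can pass to the limit in the subgradient inequality, so $\Phi$ has a closed graph. The Kakutani-Fan-Glicksberg theorem \cite{G} gives fixed points $b_0\in\K_0$ and $b_1\in\K_1$. Their densities differ, since otherwise $b_1\in\Phi(b_1)=\Phi(b_0)\subset\K_0$.

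It now suffices to show that the set $\mathcal S$ of equilibrium densities is connected in $L^1(Q_T)$. We imitate Kneser's theorem for ordinary differential equations. Fix $\tau>0$ and $b\in\B$. The same fixed point theorem gives a drift $b'$ which equals $b$ for $t\le\tau$ and belongs to $-\partial H(\nabla\psi^{b'})$ for $t>\tau$.

The density of $b'$ is determined by $b$, by the argument of \cite{LL}. Indeed, take two such triples $(\rho_i,\psi_i,b_i')$ and let $w=\psi_1-\psi_2$. Duhamel's formulas and Fubini's theorem give
$$\int w(\tau)\rho_i(\tau)=\int_\tau^T\!\!\int\Big(F(\rho_1)-F(\rho_2)+\big[H(\nabla\psi_2)-H(\nabla\psi_1)-b_i'\cdot\nabla w\big]\Big)\rho_i .$$
The square bracket is nonnegative for $i=1$ and nonpositive for $i=2$. Since $\rho_1(\tau)=\rho_2(\tau)$, subtraction gives $\int_\tau^T\!\int(F(\rho_1)-F(\rho_2))(\rho_1-\rho_2)\le0$. So $\rho_1=\rho_2$.

The map $b\mapsto\rho^{b'}$ has a closed graph and values in a compact set, so it is continuous. Its range $\mathcal S_\tau$ is therefore compact and connected. The sets $\mathcal S_\tau$ decrease as $\tau\downarrow0$. Taking weak* limits of drifts shows that their intersection is $\mathcal S$. Hence $\mathcal S$ is connected. $\Box$

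\vspace{2mm}
The computation above, with $\tau=0$, proves uniqueness for bounded $\rho_0$.

By the It\^o-Krylov formula \cite{K}, in every solution $\psi(t,x)$ is the value of $(P_S)$ started at $(t,x)$, $t>0$, and $b$ is an optimal feedback. The next result covers $t=0$.

\vspace{2mm}
\noindent{\bf Proposition 3.3.} {\it Let $(\rho,\psi,b)$ be a solution and $c_d=1/(32d)$. Assume that $\rho_0$ is bounded on the ball $|x-x_0|<3r$, and that $\|F(\rho(t))\|_{L^\infty}\le Ce^{c_dr^2/t}$. Then $\psi$ is continuous up to $t=0$ near $x_0$. Moreover $b$ is optimal, with finite cost, for the player who starts at $(0,x_0)$.}

\vspace{1mm}
\noindent{\it Proof.} By (\ref{FP}), $\rho$ is bounded for $|x-x_0|\le2r$. Under any control, a player who starts at $(t,x)$ satisfies $\mathbb P(|X(s)-x|\ge r)\le Ce^{-2c_dr^2/s}$. So $\mathbb EF(\rho(s,X(s)))\le C$ if $|x-x_0|\le r$. Since $L\ge0$ and $L$ vanishes on $-\partial H(0)$, the function $\psi$ is bounded on $(0,T]\times\{|x-x_0|\le r\}$.

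Interior estimates for the backward equation \cite{LSU} extend $\psi$ continuously to $t=0$ near $x_0$. The same tail bound gives $\mathbb E\psi(\tau,X(\tau))\to\psi(0,x_0)$ as $\tau\to0$, for any control. Now let $\tau\to0$ in the verification inequality on $[\tau,T]$, which is an equality for $b$. $\Box$

\vspace{2mm}
\noindent{\bf Remark.} Suppose that $H$ is smooth and that $F$ is smooth on $(0,\infty)$. The density is positive and locally H\"older continuous, so the Schauder bootstrap \cite{LSU} shows that every solution is smooth for $t>0$. It is also smooth up to $t=0$ near a point $x_0$ as in Proposition 3.3, if $\rho_0$ is smooth and positive there.

\section{Non-uniqueness for power couplings}

In this section we also assume:
\begin{itemize}
\item[\bf(H3)] $d\ge2$ and $H(p)=H_1(p_1)+\dots+H_d(p_d)$.
\end{itemize}

\noindent{\bf Theorem 4.1.} {\it Assume (H1), (H3) and let $1\le m<\infty$. There is $q_0$ such that for every $q\ge q_0$ the following holds. There is a probability density $\rho_0\in L^1\cap L^m$, positive and smooth outside a line segment, for which (\ref{MFG}) with $F(\rho)=\rho^q$ has a continuum of solutions with distinct densities. In each of them, $b$ is optimal and has finite cost for every player who starts outside the segment.}

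\vspace{2mm}
\noindent{\it Proof.} We may assume that $H_d$ is not affine. Put
$$v_-=-H_d'(+\infty),\qquad v_+=-H_d'(-\infty),\qquad\omega=v_+-v_->0 .$$
Write $n=d-1$ and $x=(y,z)\in\R^n\times\R$, and fix a unit vector $e\in\R^n$. The bumps will be almost independent of $z$, so that a tiny dependence on $z$ decides between the velocities $v_-$ and $v_+$. We choose first a small ratio $\lambda$ between consecutive scales, then a large $q$, and then a large index of the scale.

\vspace{2mm}
\noindent{\it Step 1. The signal carried by a bump.} Let
$$G(t,y)=(1+t)^{-n/2}e^{-|y|^2/4(1+t)},\qquad S=S(t)=t+\tfrac14\big(1+\sqrt{9+8t}\big).$$
The function $G$ solves the heat equation, and
\begin{equation}\label{S}
S-t\ge1,\qquad S<\tfrac74,\qquad2\le2S-t\le3\qquad\text{for }0\le t\le\tfrac12 .
\end{equation}
For these $t$, and for a drift $\beta$ on $(0,\infty)\times\R^d$ with $|\beta|\le B$, define
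$$\Xi[\beta](t,z)=(\gamma_{2S-t}*g_0)(z)+\frac1{G(S,0)}\big(\gamma'_{S-t}*\N[G\beta](S,0,\cdot)\big)(z).$$
The second term is bounded by a constant $A=A(d,B)>0$. In the first we take
$$g_0(z)=\lambda^4+4A\chi(\lambda z),$$
where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ on $[-\frac12,\frac12]$ and $\chi=1$ outside $(-1,1)$. Then, for every $\beta$,
\begin{equation}\label{far}
\Xi[\beta](t,z)\ge A\qquad\text{if }|z|\ge1/\lambda .
\end{equation}
The map $\Xi$ is affine. It takes weak* convergence to locally uniform convergence.

Let $c_1=\min\{\gamma''_\tau(z);\ 1\le\tau\le3,\ 3\le z\le6\}$, which is positive. Put $R=2^n$ and define $\kappa$ by $R=\lambda^{-\kappa}$. Fix $\lambda\le1/8$ so small that $\kappa<1/m$ and
\begin{equation}\label{lam}
(\gamma_\tau*g_0)(z)-\tfrac14c_1\omega\lambda^3\le-2\lambda^4\qquad\text{for }\tau\in[2,3],\ z\in[4,5].
\end{equation}
This is possible because the first term is at most $\lambda^4+Ce^{-c/\lambda^2}$.

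\vspace{2mm}
\noindent{\it Step 2. The initial density.} Let $\kappa q>d+2$, and put
$$\ell=\frac{\lambda\sqrt{nq}}{1-\lambda},\qquad M=q^{1/4},\qquad g(z)=\int_0^z\big[g_0(z')+e^{7M^2/4}\cos(Mz')\big]dz' .$$
For $j\in\mathbb Z$, the $j$-th bump and its height are
$$G_j(t,y)=R^jG(\lambda^{-2j}t,\lambda^{-j}y-\ell e),\qquad h_j(t)=R^j(1+\lambda^{-2j}t)^{-n/2}.$$
Its centre is $\lambda^j\ell e$. Define
$$\bar\rho(t,y)=\sum_{j\in\mathbb Z}G_j(t,y),\qquad\bar\rho_0=\bar\rho(0,\cdot),\qquad\mu_0(y,z)=\sum_{j\in\mathbb Z}G_j(0,y)\,\lambda^jg(\lambda^{-j}z).$$
The functions $\bar\rho_0$ and $\mu_0$ are smooth for $y\ne0$, and
$$\bar\rho(\lambda^2t,\lambda y)=R\bar\rho(t,y),\qquad\mu_0(\lambda x)=R\lambda\,\mu_0(x),\qquad|\mu_0|\le C|z|\bar\rho_0 .$$
In particular $\bar\rho_0$ is comparable to $|y|^{-\kappa}$. Also
\begin{equation}\label{hts}
\bar\rho(t,y)\le\sum_jh_j(t)\le Ct^{-\kappa/2},\qquad\text{with $C$ independent of $q$.}
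\end{equation}
Set
$$\rho_0=\zeta\,(\bar\rho_0+\mu_0)+c\,(1-\zeta)e^{-|x|^2}.$$
Here $\zeta$ is a smooth cutoff, equal to $1$ near $0$. Its support is a ball so small that $|\mu_0|\le\bar\rho_0/2$ there and the first term has mass less than $1$. The constant $c>0$ makes the total mass equal to $1$. This density has the properties in the statement, and
\begin{equation}\label{r0}
\rho_0\le C|y|^{-\kappa},\qquad|\rho_0-\bar\rho_0|\le C|x|\,|y|^{-\kappa}.
\end{equation}
By (\ref{FP}), $F(\rho^b(t))\le Ct^{-\kappa q/2}$. So Proposition 3.3 applies at every point outside the segment $\{y=0\}\cap\operatorname{supp}\zeta$.

\vspace{2mm}
\noindent{\it Step 3. Small scales, for fixed $q$.}

\vspace{2mm}
\noindent{\bf Lemma 4.2.} {\it Let $k\to\infty$ along a sequence, $b_k\in\B$ and $\hat b_k\in\Phi(b_k)$. Assume that $b_k(\lambda^{2k}\cdot,\lambda^k\cdot)\rightharpoonup\beta$ and $\hat b_k(\lambda^{2k}\cdot,\lambda^k\cdot)\rightharpoonup\hat\beta$. Put
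$$\mu(t)=\Gamma_t*\mu_0+\N[\bar\rho\beta](t),\qquad Z(t)=\int_t^\infty\partial_z\Gamma_{s-t}*(\bar\rho^{\,q-1}\mu)(s)\,ds .$$
Then $\hat\beta_1,\dots,\hat\beta_n$ do not depend on $z$, and $v_-\le\hat\beta_d\le v_+$. Moreover $\hat\beta_d=v_-$ a.e. on $\{Z>0\}$ and $\hat\beta_d=v_+$ a.e. on $\{Z<0\}$.}

\vspace{1mm}
\noindent{\it Proof.} Put $\eps=\lambda^k$ and $\Lambda=\eps^{1-\kappa q}$. For $t<T/\eps^2$ let
$$\rho_k(t,x)=\eps^\kappa\rho^{b_k}(\eps^2t,\eps x),\qquad\psi_k(t,x)=(\eps\Lambda)^{-1}\psi^{b_k}(\eps^2t,\eps x).$$
On any fixed ball, $\rho_k(0)=\bar\rho_0+\eps\mu_0$ for large $k$. From (\ref{FP}), (\ref{HJ}) and (\ref{r0}),
$$\rho_k\le Ct^{-\kappa/2},\qquad\frac{|\rho_k-\bar\rho|}\eps\le C(|x|+\sqrt t)\,t^{-\kappa/2},\qquad|\nabla\psi_k|\le Ct^{(1-\kappa q)/2}.$$
The last estimate in (\ref{FP}) shows that $(\rho_k-\bar\rho)/\eps\to\mu$ pointwise. Further,
$$\psi_k(t)=\int_t^{T/\eps^2}\Gamma_{s-t}*(\rho_k^q-\eps\eta_k)(s)\,ds,\qquad\eta_k=\Lambda^{-1}H(\Lambda\nabla\psi_k),$$
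with $|\eta_k|\le B|\nabla\psi_k|$. Since $\kappa q>2$, these bounds justify all the limits below by dominated convergence.

First, $\nabla\psi_k\to\nabla\bar\psi$ pointwise, where $\bar\psi(t)=\int_t^\infty\Gamma_{s-t}*\bar\rho^{\,q}(s)\,ds$ does not depend on $z$. So $\eta_k$ converges to the recession function of $H$ evaluated at $\nabla\bar\psi$, which does not depend on $z$ either. Convolution with $\partial_z\Gamma$ annihilates such functions. Therefore
$$\frac{\partial_z\psi_k}\eps=\int_t^{T/\eps^2}\partial_z\Gamma_{s-t}*\Big(\frac{\rho_k^q-\bar\rho^{\,q}}\eps-\eta_k\Big)(s)\,ds\longrightarrow qZ .$$
The last component of the rescaled $\hat b_k$ lies in $-\partial H_d(\Lambda\partial_z\psi_k)$, and $\Lambda\eps\to\infty$. This proves the claims about $\hat\beta_d$.

For $i\le n$, the $i$-th component converges to $-H_i'(\pm\infty)$ where $\pm\partial_i\bar\psi>0$. It remains to see that $\partial_i\bar\psi\ne0$ a.e. At almost every zero of this smooth function all its derivatives vanish, and hence so does $(-\partial_t-\Delta)\partial_i\bar\psi=q\bar\rho^{\,q-1}\partial_i\bar\rho$. But $\bar\rho(t,\cdot)$ is real analytic, positive and tends to $0$ at infinity. So $\partial_i\bar\rho\ne0$ a.e. $\Box$

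\vspace{2mm}
\noindent{\it Step 4. Which bump the players react to.} For large $q$, the influence of bump $j$ on a player in bump $0$ at time $t$ will be of order $e^{qV_j(t)}$, where
$$V_j(t)=\sup_{s>t}\Big[\log h_j(s)-\frac{D_j^2}{4(s-t)}\Big],\qquad D_j^2=\frac{\ell^2(1-\lambda^j)^2}q=\frac{n\lambda^2(1-\lambda^j)^2}{(1-\lambda)^2}.$$
These quantities do not depend on $q$. Let $0<t<7/4$. Then $V_0(t)=-\frac n2\log(1+t)>-\frac n2\log3$. For $j\le-1$ we have $V_j\le-\frac n2\log4$. For $j\ge2$ we have $h_j(\lambda^2s')\le(16\lambda^2/s')^{n/2}$ and $D_j^2\ge n\lambda^2$. Thus
$$V_j\le\tfrac n2\sup_{s'>0}\Big[\log\frac{16\lambda^2}{s'}-\frac1{2s'}\Big]\le\tfrac n2\log(16\lambda^2)\le-\tfrac n2\log4 .$$
So only bumps $0$ and $1$ compete. Write $t=\lambda^2t'$. The supremum defining $V_1$ is attained only at $s=\lambda^2S(t')$, and
$$\phi(t'):=\tfrac2n(V_1-V_0)(\lambda^2t')=\log\frac{4(1+\lambda^2t')}{1+S(t')}-\frac1{2(S(t')-t')} .$$
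For $t'\ge4$ both terms are negative. For $t'\le4$ we have $\phi'=\frac{\lambda^2}{1+\lambda^2t'}-\frac1{1+S}<0$. Direct evaluation gives $\phi(1/4)>0.07$ and $\phi(1/2)<-0.01$. So $\phi$ has a single zero $t_*\in(\frac14,\frac12)$. The largest $V_j(t)$ is $V_1$ for $t<\lambda^2t_*$, and it is $V_0$ for $\lambda^2t_*<t<7/4$.

For a drift $\beta$, we denote its view from bump $j$ by
$$\beta^{(j)}(t,y,z)=\beta\big(\lambda^{2j}t,\lambda^j(\ell e+y),\lambda^jz\big).$$

\noindent{\bf Lemma 4.3.} {\it Let $q\to\infty$ along a sequence, and let $(\beta^q,\hat\beta^q)$ be limit pairs as in Lemma 4.2. Assume that $(\beta^q)^{(1)}\rightharpoonup\beta$ and $(\hat\beta^q)^{(0)}\rightharpoonup\hat\beta$. Then $\hat\beta_1,\dots,\hat\beta_n$ do not depend on $z$, $v_-\le\hat\beta_d\le v_+$, and almost everywhere:
\begin{itemize}
\item[(a)] $\hat\beta_d=(v_++v_-)/2$ if $\lambda^2t_*<t<7/4$;
\item[(b)] $\hat\beta_d=v_\mp$ if $t<\lambda^2t_*$ and $\pm\,\Xi[\beta](t/\lambda^2,z/\lambda)>0$.
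\end{itemize}}

\noindent{\it Proof.} Only (a) and (b) need an argument. Fix $t\in(0,7/4)$ with $t\ne\lambda^2t_*$, and fix $y_0\ne0$. Constants may depend on $t$ and $y_0$, but not on $q$ or $z$. Let $\pi$ be the probability measure on $(t,\infty)\times\R^n$ proportional to
\begin{equation}\label{pi}
\Gamma^n_{s-t}(\ell e+y_0-y)\,\bar\rho^{\,q-1}(s,y)\,dy\,ds .
\end{equation}
Then $Z(t,\ell e+y_0,z)$ has the sign of $\int\Theta\,d\pi$, where $\Theta(s,y)=(\gamma'_{s-t}*\mu(s,y,\cdot))(z)$. With $\tau_j=\lambda^{-2j}(2s-t)$,
\begin{equation}\label{Th}
\begin{split}
\Theta={}&\sum_jG_j(s,y)\Big[(\gamma_{\tau_j}*g_0)(\lambda^{-j}z)+e^{(7/4-\tau_j)M^2}\cos(M\lambda^{-j}z)\Big]\\
&+\big(\gamma'_{s-t}*\N[\bar\rho\beta^q](s,y,\cdot)\big)(z).
\end{split}
\end{equation}
Put $w(s)=1+(s-t)^{-1/2}$. By (\ref{Nb}) and (\ref{hts}), the last term is bounded by $Cw(s)$, and $|\Theta|\le Ce^{2\sqrt q}\,w(s)$.

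Let $(j_0,s_0)=(0,t)$ in case (a), and $(j_0,s_0)=(1,\lambda^2S(t/\lambda^2))$ in case (b). For small $\delta>0$ put
$$E=\{(s,y);\ |s-s_0|<\delta,\ |y-\lambda^{j_0}\ell e|<\delta,\ s>t+q^{-2}\}.$$
We claim that, for large $q$,
\begin{equation}\label{conc}
\int_{E^c}w\,d\pi\le e^{-c_\delta q}.
\end{equation}

Write $V=V_{j_0}(t)$. Use $\bar\rho\ge G_{j_0}$ on a small box around $(s,\lambda^{j_0}\ell e)$, where $s$ almost attains $V$. This shows that (\ref{pi}) has mass at least $e^{q(V-o(1))}$. We now bound the integral of $w$ against (\ref{pi}) on $E^c$.

By (\ref{hts}) there is $S_1$ such that $\bar\rho\le e^{V-1}(s/S_1)^{-\kappa/2}$ for $s\ge S_1$. So the points where $s\ge S_1$ or $\bar\rho\le e^{V-1}$ contribute at most $Ce^{q(V-1)}$. On $[t,S_1]\times\R^n$ we have $\bar\rho=\max_jG_j+o(1)$ uniformly, because $\sum_jh_j(t)<\infty$ and the centres move apart as $q\to\infty$. The remaining points thus lie within a bounded distance of finitely many centres, and there $\log\bar\rho=\log G_j+o(1)$.

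Near centre $j\ne0$, the integrand is at most
$$\exp\Big(q\Big[\log G_j(s,y)-\frac{(1-o(1))D_j^2}{4(s-t)}+o(1)\Big]\Big),$$
since the negative powers of $s-t$ are absorbed by the exponential. Outside $E$ this is at most $e^{q(V-c_\delta)}$. Near centre $0$, the Gaussian in (\ref{pi}) has integral at most $1$. Also $\log G_0\le V-c_\delta$ there, except in case (a) on the set $\{s<t+\delta,\ |y-\ell e|<\delta\}$. The part of this set outside $E$ has $s\le t+q^{-2}$. For $\delta<|y_0|/2$ the Gaussian is $O(e^{-cq^2})$ on that part. This proves (\ref{conc}).

Consequently $\int\Theta\,d\pi=\int_E\Theta\,d\pi+o(1)$, uniformly in $z$. On $E$ we have $\sum_{j\ne j_0}[G_j(s,y)+G_j(2s,y)]\le e^{-cq}$. By (\ref{Nb}), we may then drop all bumps $j\ne j_0$ from both lines of (\ref{Th}), with an error $o(1)$.

In case (a), take $\delta$ so small that $\tau_0\le7/4-\delta$ on $E$. Since $w\le1+q$ on $E$,
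$$\int\Theta\,d\pi=a_q\cos(Mz)+O(q),\qquad a_q\ge c\,e^{\delta\sqrt q}.$$
For large $q$, therefore, $Z$ has the sign of $\cos(Mz)$ wherever $|\cos(Mz)|>1/q$. As $M\to\infty$, the corresponding drift converges weakly in $z$ to $(v_++v_-)/2$. Dominated convergence in $(t,y_0)$ gives (a).

In case (b), (\ref{S}) gives $\tau_1\ge15/8$ on $E$ for small $\delta$. So the cosine term tends to $0$. Put $t=\lambda^2t'$, $s=\lambda^2s'$ and $y=\lambda(\ell e+y')$. For fixed $z$, uniformly on $E$,
$$\Theta\longrightarrow R\,G(s',y')\,(\gamma_{2s'-t'}*g_0)(z/\lambda)+R\,\big(\gamma'_{s'-t'}*\N[G\beta](s',y',\cdot)\big)(z/\lambda).$$
This limit is continuous in $(s',y')$, and $\delta$ is arbitrary. Hence
$$\int\Theta\,d\pi\longrightarrow R\,G(S(t'),0)\,\Xi[\beta](t',z/\lambda),$$
which gives (b). $\Box$

\vspace{2mm}
Part (a) is the effect of the dither. It prevents the players of a bump from erasing the signal which that bump carries.

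\vspace{2mm}
\noindent{\it Step 5. Two invariant sets.} We say that a drift $\beta$ is
$$\begin{array}{lll}
\text{\it off}&\text{if }\ \Xi[\beta]\ge\lambda^4/2&\text{on }[0,t_*]\times[-1/\lambda,1/\lambda],\\[1mm]
\text{\it on}&\text{if }\ \Xi[\beta]\le-\lambda^4&\text{on }[0,t_*]\times[4,5].
\end{array}$$
These conditions are closed, convex and mutually exclusive.

Let $\beta,\hat\beta$ be as in Lemma 4.3. Only times below $7/4$ enter $\Xi[\hat\beta]$, and parts of a drift which do not depend on $z$ contribute nothing to it. So (a) gives
\begin{equation}\label{gate}
\begin{split}
\Xi[\hat\beta](t,z)={}&(\gamma_{2S-t}*g_0)(z)\\
&-\int_0^{\lambda^2t_*}\!\!\!\iint p_r(y)\,\gamma''_{2S-t-r}(z-z')\,(\hat\beta_d-v_-)(r,y,z')\,dz'dy\,dr,
\end{split}
\end{equation}
where $p_r=\Gamma^n_{S-r}\,G(r,\cdot)/G(S,0)$ is a probability density. In this integral $\hat\beta_d-v_-\ge0$. By (b) and (\ref{far}), it vanishes for $|z'|\ge1$.

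If $\beta$ is off, it vanishes for all $z'$, and $\Xi[\hat\beta]\ge\lambda^4$. If $\beta$ is on, it equals $\omega$ for $z'\in[4\lambda,5\lambda]$. For $z\in[4,5]$ the integral is then at least $c_1\omega\lambda^3t_*$, and (\ref{lam}) gives $\Xi[\hat\beta]\le-2\lambda^4$. In both cases $\hat\beta$ is in the same state as $\beta$, with a strict margin.

We deduce that for every large $q$ there is $k_0$ such that, for $k\ge k_0$, $b\in\B$ and $\hat b\in\Phi(b)$,
\begin{equation}\label{pass}
b^{(k+1)}\text{ is off (on)}\quad\Longrightarrow\quad\hat b^{(k)}\text{ is off (on)}.
\end{equation}
Otherwise one of the two implications would fail for a sequence $q\to\infty$ and, for each such $q$, for infinitely many $k$. Take weak* limits, first in $k$ and then in $q$. By the continuity of $\Xi$, we get a pair as in Lemma 4.3 in which $\beta$ is in that state, while $\hat\beta$ does not satisfy the inequality of that state strictly. This is a contradiction.

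Let $\K_0$ be the set of $b\in\B$ such that $b^{(k)}$ is off for all $k\ge k_0$. Define $\K_1$ in the same way with ``on''. By (\ref{pass}) both sets are invariant under $\Phi$. Clearly $0\in\K_0$.

To see that $\K_1$ is nonempty, take $b=(0,\dots,0,b_d)$ with $b_d=v_+$ on the sets
$$\{t<\lambda^{2k+2}t_*,\ \ |y-\lambda^k\ell e|<\lambda^k\ell/2,\ \ 4\lambda^{k+1}<z<5\lambda^{k+1}\},\qquad k\in\mathbb Z,$$
and $b_d=v_-$ elsewhere. For $t<2$ and $2\lambda^{2k}<T$, the drift $b^{(k)}$ does not depend on $k$. As $q\to\infty$ its last component converges to $v_-+\omega{\bf1}_{\{t<\lambda^2t_*,\ 4\lambda<z<5\lambda\}}$. The computation (\ref{gate}) then shows that $b\in\K_1$ for large $q$. Proposition 3.2 completes the proof of Theorem 4.1. $\Box$

\section{Non-uniqueness for exponential couplings}

Here (H3) is not assumed, and $d=1$ is allowed.

\vspace{2mm}
\noindent{\bf Theorem 5.1.} {\it Assume (H1) and let $F(\rho)=\exp(\rho^\alpha)$ with $\alpha d>2$. There is a positive probability density $\rho_0\in C^\infty(\R^d)$, belonging to $L^m$ for $1\le m<\alpha d/2$, for which (\ref{MFG}) has a continuum of solutions with distinct densities. In each of them, $b$ is optimal and has finite cost for every starting point. If $H$ is smooth, they are smooth on $[0,T]\times\R^d$.}

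\vspace{2mm}
\noindent{\it Proof.} Each scale now carries two equal bumps. A tiny difference between their heights moves the surface which separates the players fleeing from one bump from those fleeing from the other.

\vspace{2mm}
\noindent{\it Step 1. The initial density.} Let $U$ be the closure of $-\bigcup_p\partial H(p)$. This compact set has more than one point. Its support function is differentiable a.e. So, for almost every unit vector $\nu$, the function $v\mapsto v\cdot\nu$ has a unique maximizer $v(\nu)$ on $U$. For such $\nu$, the monotonicity of $\partial H$ gives
\begin{equation}\label{sat}
|p_k|\to\infty,\quad-p_k/|p_k|\to\nu,\quad v_k\in-\partial H(p_k)\qquad\Longrightarrow\qquad v_k\to v(\nu).
\end{equation}
Fix a unit vector $e$ for which $v_\pm=v(\pm e)$ are both defined. Then $\omega=(v_+-v_-)\cdot e>0$.

In this section $G(t,y)=(1+t)^{-d/2}e^{-|y|^2/4(1+t)}$, $y\in\R^d$. Let $K$ be a large constant, chosen in Step 3 in terms of $d,\alpha,\omega$. Put
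$$\eps_k=2^{-k},\qquad r_k=(K/\eps_k)^{2/\alpha},\qquad x_0^+=0,\qquad x_k^\pm=x_{k-1}^+\pm e/k .$$
Along $\R e$ these points are ordered as $x_k^-<x_{k-1}^+<x_{k+1}^-<x_k^+$. They tend to infinity like $\log k$. Each $x_k^\pm$ is at distance at least $ck^{-2}$ from all the others. Define
$$\rho_0(x)=c\,\exp(-e^{|x|^2})+\sum_{k\ge k_1}\sum_\pm r_k\,G\Big(0,\frac{x-x_k^\pm}{\eps_k}\Big)\,\zeta\big(k^3(x-x_k^\pm)\big).$$
Here $\zeta$ is a smooth cutoff supported in the unit ball and equal to $1$ for $|x|\le1/2$. We have $\sum_kr_k^m\eps_k^d<\infty$ for $m<\alpha d/2$. Choose $k_1$ so large that the bumps have disjoint supports and total mass less than $1$. Then choose $c>0$ so that $\rho_0$ has mass $1$.

Summing the heights of the bumps gives
\begin{equation}\label{sup}
\rho^b(t)\le C\hat\rho(t)\le Ct^{-1/\alpha}.
\end{equation}
So $F(\rho^b(t))\le e^{C/t}$. Proposition 3.3 and the remark after it therefore apply at every $x_0$, with $r$ large.

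For $b\in\B$ put $b_k^\pm(s,y)=b(\eps_k^2s,x_k^\pm+\eps_ky)$. As $k\to\infty$,
\begin{equation}\label{exp}
r_k^{-1}\rho^b(\eps_k^2s,x_k^\pm+\eps_ky)=G(s,y)+\eps_k\,\N[Gb_k^\pm](s,y)+o(\eps_k),
\end{equation}
uniformly in $b$ and locally uniformly in $s>0$ and $y$. To see this, subtract from $\rho_0$ the untruncated Gaussian centred at $x_k^\pm$. The difference has bounded $L^1$ norm, and within distance $k^{-3}/2$ of $x_k^\pm$ it is smaller than any power of $\eps_k$. Hence (\ref{exp}) follows from (\ref{Nb}) and (\ref{FP}).

At time $\eps_k^2s$, the bumps of index $k+j$ have height asymptotic to $r_k4^{j/\alpha}(1+4^js)^{-d/2}$. Define $s_*>0$ by
$$\frac{1+s_*}{1+s_*/4}=4^{2/(\alpha d)}.$$
Index $k+j$ is higher than index $k+j-1$ exactly when $4^js<s_*$. So index $k$ is strictly the highest for $s\in J=(s_*/4,s_*)$. For $t\in\bar J$ put
$$\Delta_k[b](t)=\N[G(b_k^+-b_k^-)](t,0),$$
$$\varsigma(t)=|\partial_t(G^\alpha)(t,0)|^{1/2},\qquad\theta(t)=\frac{\alpha\,G^{\alpha-1}(t,0)}{\varsigma(t)} .$$
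The functions $\Delta_k[b]$ are uniformly bounded and equicontinuous.

\vspace{2mm}
\noindent{\it Step 2. The direction of flight.}

\vspace{2mm}
\noindent{\bf Lemma 5.2.} {\it Fix $t\in J$ and let $k\to\infty$ along a sequence. Let $b_k\in\B$, and let $\xi_k$ be points with $|\xi_k-x_k^+|\to0$. Assume that $\ell_k^\pm=|\xi_k-x_k^\pm|/\eps_k$ stay bounded away from $0$ and that, for one choice of the sign,
$$\liminf\ \pm\big(K\theta(t)\,\Delta_k[b_k](t)+\ell_k^--\ell_k^+\big)>0 .$$
Then, with the same sign, $p_k=\nabla\psi^{b_k}(\eps_k^2t,\xi_k)$ satisfies
$$|p_k|\to\infty,\qquad\frac{p_k}{|p_k|}-\frac{x_k^\pm-\xi_k}{|x_k^\pm-\xi_k|}\to0 .$$}

\noindent{\it Proof.} Write $b=b_k$, $\rho=\rho^b$, $\Lambda=r_k^\alpha=K^2/\eps_k^2$ and $a=G^\alpha(t,0)$. Note that $\ell_k^\pm=o(\sqrt\Lambda)$. For small $\delta>0$ let
$$E^\pm=\{(\eps_k^2s,x_k^\pm+\eps_ky);\ t<s<t+\delta,\ |y|<\delta\}.$$
For large $k$,
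\begin{equation}\label{out}
\rho^\alpha\le\Lambda(a-c_\delta)\qquad\text{after time $\eps_k^2t$, outside }E^+\cup E^- .
\end{equation}
For large $s$ this follows from (\ref{sup}). For bounded $s$, (\ref{FP}) and the separation of the bumps show that $\rho/r_k$ is, up to $o(1)$, the largest of the rescaled Gaussians. Their heights decrease in time, and $t\in J$, so (\ref{out}) follows.

On $E^\pm$, (\ref{exp}) and equicontinuity give
\begin{equation}\label{in}
\rho^\alpha=\Lambda G^\alpha(s,y)+K\sqrt\Lambda\,(n^\pm+o_*(1)),\qquad n^\pm=\alpha G^{\alpha-1}(t,0)\,\N[Gb_k^\pm](t,0).
\end{equation}
Here $o_*(1)$ tends to $0$ when first $k\to\infty$ and then $\delta\to0$.

For $\ell$ between $\ell_k^-$ and $\ell_k^+$, endpoints included, put
$$W(\ell)=\sup_{s>t,\ y}\Big[\Lambda G^\alpha(s,y)-\frac{|\ell e-y|^2}{4(s-t)}\Big].$$
The choice $y=0$, $s=t+\ell/\sqrt\Lambda$ gives $W(\ell)\ge\Lambda(a-o(1))$. So the supremum is attained, and all maximizers tend to $(t,0)$, uniformly in $\ell$. At a maximizer the derivative in $s$ vanishes, which means that
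$$\frac{|\ell e-y|}{2(s-t)}=\sqrt\Lambda\,(\varsigma(t)+o(1)).$$
The function $W$ is locally Lipschitz, and the envelope theorem gives $W'(\ell)=-\sqrt\Lambda(\varsigma(t)+o(1))$ a.e.

Let $I^\pm$ be the contribution of $E^\pm$ to $(\mathsf k\star F(\rho))(\eps_k^2t,\xi_k)$. By (\ref{in}) and the radial symmetry of $G$,
$$\log I^\pm=W(\ell_k^\pm)+K\sqrt\Lambda\,(n^\pm+o_*(1)).$$
For the upper bound, times $s\le t+\Lambda^{-2}$ carry a factor $e^{-c\Lambda^2}$. At the other times the prefactors are bounded by a power of $\Lambda$. For the lower bound, a maximizer has $s-t\ge c\Lambda^{-1/2}$. So the exponent varies by $O(1)$ on a ball around it whose radius is a negative power of $\Lambda$. It follows that
$$\frac{\log(I^+/I^-)}{\varsigma(t)\sqrt\Lambda}=(1+o(1))(\ell_k^--\ell_k^+)+K\theta(t)\Delta_k[b](t)+o_*(1).$$

Suppose that the sign in the hypothesis is $+$; the other case is the same. For small $\delta$ we get $I^-=o(I^+)$, and $I^+\ge e^{\Lambda(a-o(1))}$. By (\ref{out}), the complement of $E^+\cup E^-$ contributes $o(I^+)$ to $(\mathsf k+\mathsf r)\star F(\rho)$. On $E^\pm$, (\ref{rem}) gives $\mathsf r=o(1)\,\mathsf k$.

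By (\ref{HJ}), $p_k$ thus differs by $o(I^+)$ from the contribution of $E^+$ to $\nabla\I[F(\rho)]$. The integrand of that contribution makes an angle $O(\delta)$ with $x_k^+-\xi_k$, and its modulus has integral $I^+$. Since $\delta$ is arbitrary, the lemma follows. $\Box$

\vspace{2mm}
\noindent{\it Step 3. Two invariant sets.} Let $k\to\infty$ along a sequence. Let $b\in\B$ and $\hat b\in\Phi(b)$ depend on $k$, and assume that $\Delta_{k+1}[b]\to\Delta$ uniformly on $\bar J$. For $r\in4^{-j}J$ we apply Lemma 5.2 with index $k+j$ at the points $x_k^\pm+\eps_ky$, and then (\ref{sat}). For almost every $(r,y)$ with $r<s_*$ we obtain the following limits.
\begin{itemize}
\item If $j=0$, each player flees from the centre of his own bump. Both $\hat b_k^\pm(r,y)$ tend to $v(y/|y|)$.
\item If $j\ge2$, both bumps of index $k+j$ lie beyond $x_k^\pm$ in the direction $e$. Both $\hat b_k^\pm(r,y)$ tend to $v_-$.
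\item If $j=1$, then $\hat b_k^-(r,y)\to v_-$ for the same reason. The point $x_k^+$ is midway between $x_{k+1}^-$ and $x_{k+1}^+$, and near it $\ell_{k+1}^--\ell_{k+1}^+\to4y\cdot e$. So $\hat b_k^+(r,y)$ tends to $v_-$ if $y\cdot e>w(r)$ and to $v_+$ if $y\cdot e<w(r)$, where
$$w(r)=-\tfrac14K\,\theta(4r)\,\Delta(4r).$$
\end{itemize}
Put $\sigma=(t-r)(1+r)/(1+t)$, so that $\Gamma_{t-r}(y)G(r,y)=G(t,0)\Gamma_\sigma(y)$. Uniformly for $t\in\bar J$,
\begin{equation}\label{M}
\begin{split}
\Delta_k[\hat b](t)\longrightarrow{}&-\int_{J/4}\int_{y\cdot e<w(r)}\frac{y\cdot(v_+-v_-)}{2(t-r)}\,\Gamma_{t-r}(y)\,G(r,y)\,dy\,dr\\
&=\omega\,G(t,0)\int_{J/4}\frac{1+r}{1+t}\,\gamma_\sigma(w(r))\,dr .
\end{split}
\end{equation}

If $|\Delta|\le1/K$, then $|w|\le\frac14\max\theta$. The limit in (\ref{M}) is then at least $2c_0$, where $c_0>0$ depends only on $d,\alpha,\omega$. If $\Delta\ge c_0$, then $|w|\ge cK$, and the limit lies in $[0,Ce^{-cK^2}]$, with $c,C$ independent of $K$. We fix $K>1/c_0$ so large that $Ce^{-cK^2}\le1/(2K)$.

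Call index $k$ {\it balanced} for $b$ if $|\Delta_k[b]|\le1/K$ on $\bar J$, and {\it unbalanced} if $\Delta_k[b]\ge c_0$ on $\bar J$. These conditions are closed, convex and mutually exclusive. By (\ref{M}) and the Arzel\`a-Ascoli theorem, there is $k_0$ with the following property for $k\ge k_0$, $b\in\B$ and $\hat b\in\Phi(b)$. If $k+1$ is balanced for $b$, then $k$ is unbalanced for $\hat b$. If $k+1$ is unbalanced for $b$, then $k$ is balanced for $\hat b$.

For $i=0,1$, let $\K_i$ be the set of $b\in\B$ for which every $k\ge k_0$ is balanced if $k-i$ is even, and unbalanced if $k-i$ is odd. Both sets are invariant under $\Phi$. To see that they are nonempty, take $b=v_+$ on the sets
$$\{t\in\eps_k^2J/4,\ \ |x-x_k^+|<k^{-3},\ \ (x-x_k^+)\cdot e<0\},\qquad k-i\text{ odd},$$
and $b=v_-$ elsewhere. For odd $k-i$, $\Delta_k[b]$ tends to the expression (\ref{M}) with $w=0$. For even $k-i$ it tends to $0$. So $b\in\K_i$ once $k_0$ is large enough. Proposition 3.2 completes the proof. $\Box$

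\section{Final comments}

\noindent{\bf Remark.} Our results do not conflict with \cite{A}, \cite{B}, \cite{OS} or \cite{P}. By (\ref{FP}), every $\rho^b$ is comparable to the height of a small bump on a parabolic cylinder of the size of that bump. It follows that $\int_{Q_T}\rho^bF(\rho^b)=\infty$ for all $b\in\B$. The functional of the deterministic control problem in \cite{A}, \cite{B} is then identically $+\infty$, although the problem $(P_S)$ of almost every player has a finite value.

\vspace{2mm}
\noindent{\bf Remark.} The multiplicity does not come from a weak notion of solution. On $[\tau,T]$, each of our solutions is the unique solution with the bounded initial density $\rho(\tau)$. By (\ref{FP}), $\rho(\tau)\to\rho_0$ in $L^1\cap L^m$ as $\tau\to0$, for the exponents $m$ in the theorems. So there are two families of bounded initial densities, with a common limit in $L^1\cap L^m$, whose unique equilibria stay apart. In particular, these systems have no stability estimate in $L^1(Q_T)$, locally uniform in the horizon, which involves the data only through their $L^1\cap L^m$ norms and distance.

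\vspace{2mm}
\noindent{\bf Remark.} The exponent $q_0$ comes from a compactness argument and is not explicit. We do not know whether the linear coupling $F(\rho)=\rho$ admits several solutions of (\ref{MFG}) for some $\rho_0\in L^1$. We also do not know whether Theorem 4.1 holds for $d=1$ or for $H(p)=|p|$. Both constructions use the boundedness of the controls, and say nothing about the quadratic Hamiltonian.

\end{document}
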